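# Near-Optimal Inversion of Sparse Rank One Sums on Every Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes with tree-structured kernels rely on inverting a sum of sparse rank one matrices. For $n$ points and a hierarchy $P$ of $q$ nested partitions, Cohen, Daulton and Osborne do this in $O(nq^2)$ time, although the input has size $O(nq)$. We determine the arithmetic complexity of this problem for every individual hierarchy, up to a factor $q^\varepsilon$. We define a quantity $W(P)$ from the shape of the tree and the cost of rectangular matrix multiplication. The inverse, in the original format, and the log determinant can be computed in $O(q^\varepsilon W(P))$ time for every $\varepsilon>0$. Each requires $\Omega(W(P))$ time. On the worst hierarchies, $W(P)$ has order $nq^{\omega-1}$, where $\omega$ is the exponent of matrix multiplication. On balanced trees, and in expectation on trees built from random data, our algorithm takes $O(nq^{1+\varepsilon})$ time, whatever the value of $\omega$. In particular, positive definite hierarchically off-diagonal low-rank matrices of constant rank can be inverted exactly in $O(n\log^{1+\varepsilon}n)$ time, compared with the standard $O(n\log^2 n)$.

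## 1 Introduction

Gaussian process (GP) regression needs the inverse and determinant of an $n\times n$ matrix. Both become cheap when the kernel follows a tree on the data. Cohen, Daulton and Osborne [1] express such matrices as *sparse rank one sums* (SROS), with one rank one term for each node of a tree of depth $q$. Their main theorem computes the inverse of the identity plus such a sum, in the same format, in $O(nq^2)$ time.

The same quadratic dependence on depth appears for multilevel low rank matrices [2]. It also appears in the $O(n\log^2 n)$ solvers for hierarchically off-diagonal low-rank (HODLR) matrices [3, 4, 5]. In each case, eliminating a level changes the vectors on all the levels above it. For determinants and linear solves, algorithms for matrices of small treewidth [7, 8] reduce the cost to $O(nq^{\omega-1+\varepsilon})$.

We show that the true cost depends on the shape of the tree, and we find it for every shape. Inversion is expensive when the tree has many separate *trunks*, long paths along which a group of points stays together. Each trunk hides a matrix product of its own. The *trunk weight* $W(P)$, defined in Section 3, measures the total cost of these products. Table 1 lists the resulting bounds.

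| Hierarchy | Recursive updates [1–5] | Treewidth methods [7, 8] | This paper |
|---|---|---|---|
| Any given $P$ | $O(nq^2)$ | $O(nq^{\omega-1+\varepsilon})$ | $O(q^\varepsilon W(P))$ and $\Omega(W(P))$ |
| Worst case, $n\ge q$ | $O(nq^2)$ | $O(nq^{\omega-1+\varepsilon})$ | $O(nq^{\omega-1+\varepsilon})$ and $\Omega(nq^{\omega-1})$ |
| Balanced or random | $O(nq^2)$ | $O(nq^{\omega-1+\varepsilon})$ | $O(nq^{1+\varepsilon})$ |
| Positive definite HODLR, rank $k$ | $O(nk^2\log^2n)$ | $O(n(k\log n)^{\omega-1+\varepsilon})$ | $O(nk^{\omega-1+\varepsilon}\log^{1+\varepsilon}n)$ |

*Table 1: Running times. Treewidth methods give determinants and solves, but do not return an inverse in SROS form. The bound for random trees holds in expectation.*

The results concern exact arithmetic, and the constants inherited from fast matrix multiplication are very large. We make no claim about practical speed or numerical stability. The upper and lower bounds are unconditional, but the numerical value of $W(P)$ depends in general on matrix multiplication exponents that are not yet known.

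## 2 Preliminaries

**Sparse rank one sums.** Let $[n]=\{1,\dots,n\}$, whose elements we call *rows*. A *hierarchy* is an array $P\in[n]^{n\times q}$ whose columns label partitions of $[n]$, each finer than or equal to the one before.

A *node* $v$ at *level* $i$ is a part $S_v$ of the $i$th partition. Equal parts at different levels are different nodes. Inclusion between consecutive levels makes the nodes into a forest with roots at level 1. We write $v\preceq w$ if $v$ is $w$ or a descendant of $w$. Two nodes share a row exactly when they are comparable.

Let $C,U\in\mathbb R^{n\times q}$, with column $i$ of $C$ constant on each node of level $i$. For such a node $v$, let $c_v$ be that constant, and let $u_v$ be column $i$ of $U$ with the entries outside $S_v$ set to zero. In the notation of [1], the matrix to be inverted is

$$A=I+L(P,C,U),\qquad L(P,C,U)=\sum_v c_vu_vu_v^\top .$$

Let $A_i$ be $I$ plus the terms of level greater than $i$. The input is *regular* if $A_0,\dots,A_{q-1}$ are invertible. This always holds when $C\ge0$.

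The proof of [1, Theorem 1] inverts each $A_i$, so it assumes regularity implicitly. Invertibility of $A$ alone is not enough. For example, $A=I+\mathbf 1\mathbf 1^\top-e_1e_1^\top\in\mathbb R^{3\times3}$ fits the hierarchy with one root and three singleton children, and

$$A^{-1}=\begin{pmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix}.$$

This is not diagonal plus rank one, because entries $(2,1)$ and $(1,3)$ are nonzero while entry $(2,3)$ is zero.

**Time.** One step reads an input, loads a real constant, performs $+,-,\times$ or $\div$, tests a sign, or takes the square root or logarithm of a positive number. Outputs must be values that have been read or computed. Our upper bounds also count operations on indices.

**Matrix multiplication.** We use standard facts from [9]. The rank $\operatorname{rk}(T)$ of a real trilinear form $T$ is the least number of products of three linear forms, one in each group of variables, that sum to $T$. Its asymptotic rank is $\widetilde{\operatorname{rk}}(T)=\lim_N\operatorname{rk}(T^{\otimes N})^{1/N}$. Allowing complex coefficients changes ranks by a factor of at most 4, so it does not change asymptotic ranks.

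Let $\langle a,b,c\rangle$ be the form that describes multiplying an $a\times b$ matrix by a $b\times c$ matrix, and put

$$M(a,b,c)=\widetilde{\operatorname{rk}}(\langle a,b,c\rangle).$$

In terms of the usual exponents, $M(a,a,a)=a^\omega$ and $M(a,a^K,a)=a^{\omega(1,K,1)}$. The function $M$ is symmetric and nondecreasing. It lies between $\max(ab,bc,ca)$ and $abc$, and $M(ta,b,c)\le tM(a,b,c)$ for positive integers $t$. Consequently,

$$M(\ell,s,d)\le 4sd\,\ell^{\omega-2}\qquad\text{when }\ell\le\min(s,d).\tag{1}$$

We need two deeper results.

- **Lotti and Romani [10]:** $\omega(1,K,1)-K\to1$ as $K\to\infty$.
- **Bini [13], with Alder's theorem (see [9, Chapters 15 and 20]):** a limit of forms of rank at most $r$ has asymptotic rank at most $r$.

Recent preprints give $\omega\le9/4$ [11] and $\omega(1,K,1)\le K+1+1/(4K)$ for $K\ge1/2$ [12]. Our proofs do not depend on them.

The next two lemmas are standard, and the second is essentially due to Schönhage [14]. Appendix A proves them in the form we need. We write $t\odot T$ for the sum of $t$ copies of $T$ in disjoint variables.

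**Lemma 1 (Fast Products).** *Fix $\eta,B>0$. For $q\ge2$ and $a,b,c\le q^B$, an $a\times b$ matrix can be multiplied by a $b\times c$ matrix in $O(q^\eta M(a,b,c))$ time, without divisions or sign tests.*

**Lemma 2 (Independent Products).** *For all positive integers $t,a,b,c$,*

$$tM(a,b,c)\le\widetilde{\operatorname{rk}}(t\odot\langle a,b,c\rangle)\le M(ta,b,tc).$$

## 3 Trunk weight

A *path* is a sequence of nodes, each the parent of the next. We call its first node the top and its last node the bottom.

**Definition 1 (Trunk Weight).** An *$(\ell,s,d)$-trunk* is a path of $\ell$ nodes whose bottom has at least $s$ rows and level at least $d$. Trunks are *disjoint* if their tops share no rows. Let $t_P(\ell,s,d)$ be the largest number of pairwise disjoint $(\ell,s,d)$-trunks. The trunk weight of $P$ is

$$W(P)=nq+\max_{1\le\ell\le\min(s,d)}t_P(\ell,s,d)\,M(\ell,s,d).$$

For example, suppose all $q$ partitions are equal and have parts of size $s$. Then $W(P)=nq+(n/s)M(\min(s,q),s,q)$. In contrast, a tree that keeps splitting has small weight.

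**Definition 2 (Balanced Hierarchy).** For a positive integer $h$, a hierarchy is *$h$-balanced* if, whenever a node has more than $h$ rows, each of its descendants $h$ levels below has at most half as many.

**Proposition 1 (Balanced Weight).** *If $P$ is $h$-balanced, then $W(P)\le5nqh^{\omega-2}$. In particular, $W(P)\le5nq^{\omega-1}$ for every $P$. For all $n\ge q$, some $P$ has $W(P)\ge nq^{\omega-1}/2$.*

*Proof.* Take $t$ disjoint $(\ell,s,d)$-trunks with $\ell\le\min(s,d)$, and let $m=\lfloor(\ell-1)/h\rfloor$. If $m\ge1$, all their nodes have at least $s\ge\ell>h$ rows. So for every $m\ge 0$, each top has at least $2^ms$ rows, and $ts\le2^{-m}n$. Since $\ell\le(m+1)h$ and $2\le\omega\le3$, Equation (1) gives

$$tM(\ell,s,d)\le4nq\,2^{-m}(m+1)h^{\omega-2}\le4nqh^{\omega-2}.$$

Every hierarchy is vacuously $q$-balanced. Finally, repeat $q$ times a partition that has $\lfloor n/q\rfloor$ parts of size $q$. This hierarchy has $W(P)\ge\lfloor n/q\rfloor q^\omega$. ∎

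The binary tree kernel of [1] encodes each data point as a string in $\{0,1\}^q$. Its *prefix hierarchy* groups points at level $i$ by their first $i$ bits. Such a hierarchy typically has small weight, however large $q$ is.

**Proposition 2 (Random Weight).** *Fix $\beta<1$. Draw $n$ strings independently from a distribution in which each bit, given the earlier bits, takes either value with probability at most $\beta$. Their prefix hierarchy has $\mathbb E\,W(P)=O(nq)$, with a constant depending only on $\beta$.*

The proof is in Appendix B. The hypothesis holds for the encoding of [1], with any fixed bit order, if the points have a density on the unit cube that is bounded above and away from zero.

## 4 Sparse rank one sum inversion

**Theorem 1 (Inversion at Trunk Weight).** *For every $\varepsilon>0$, there is a deterministic algorithm that takes any regular input $(P,C,U)$ and returns $\log|\det A|$ and arrays $C',U'\in\mathbb R^{n\times q}$ with*

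$$(I+L(P,C,U))^{-1}=I+L(P,C',U').$$

*It takes $O(q^\varepsilon W(P))$ time, with a constant depending only on $\varepsilon$. Its sequence of operations depends only on $P$.*

We eliminate nodes from the bottom of the forest upward. Nodes with few rows are eliminated a path at a time. Nodes with many rows are scarce, so we can eliminate all of them while visiting the rows only twice.

**The invariant.** A set $D$ of nodes is *closed* if it contains the children of its members. For closed $D$, let $A_D=I+\sum_{v\in D}c_vu_vu_v^\top$. We make two observations.

First, suppose $w$ has no proper ancestor in $D$, as is the case whenever $w\notin D$. Then each node of $D$ lies inside $S_w$ or is disjoint from it. Hence $A_D$ is block diagonal with respect to $S_w$ and its complement.

Second, $A_D$ is invertible. Its diagonal blocks are an identity block and one block for each maximal node $v$ of $D$. If $v$ has level $i$, that block is also a diagonal block of the invertible block diagonal matrix $A_{i-1}$.

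The algorithm maintains a closed set $D$ of eliminated nodes, a number $x$, and arrays $C',U'$ such that

$$A_D^{-1}=I+\sum_{v\in D}c'_vu'_v{u'_v}^{\!\top},\qquad x=\log|\det A_D|,\tag{2}$$

$$u'_w=A_D^{-1}u_w\qquad\text{for all }w\notin D.\tag{3}$$

By the first observation, the vector in (3) is supported on $S_w$, so it fits in $U'$. We start from $D=\emptyset$, $x=0$, $C'=0$ and $U'=U$.

A path $Q$ outside $D$ is *ready* if $D\cup Q$ is closed. Let its top have level $i$ and row set $S$. The matrix $E=A_{D\cup Q}^{-1}-A_D^{-1}$ vanishes outside $S\times S$, and we identify it with that block. To eliminate $Q$, we store terms summing to $E$ in the nodes of $Q$, update $x$, and set

$$U'[S,1{:}i-1]\leftarrow U'[S,1{:}i-1]+E\,U[S,1{:}i-1].\tag{4}$$

This restores (3), since the only remaining nodes that meet $S$ are the proper ancestors of the top.

When $Q$ is a single node $v$, we use the step of [1]. By the Sherman–Morrison formula and the matrix determinant lemma, we may keep $u'_v$ and set

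$$\delta\leftarrow1+c_vu_v^\top u'_v,\qquad c'_v\leftarrow-c_v/\delta,\qquad x\leftarrow x+\tfrac12\log\delta^2.\tag{5}$$

Here $\delta=\det A_{D\cup\{v\}}/\det A_D\ne0$. This settles $q=1$ in $O(n)$ time, so assume $q\ge2$.

**Parameters.** Let $\eta=\varepsilon/2$. By the theorem of Lotti and Romani, we can fix an integer $K\ge2$ with $\omega(1,K,1)\le K+1+\eta$. Let $\sigma$ be the least power of two with $\sigma\ge q^{K+1}$. A node is *heavy* if it has at least $\sigma$ rows, and *light* otherwise.

Every matrix product below has dimensions at most $2\sigma\le q^{K+3}$, so Lemma 1 applies. We write $O^*(\cdot)$ to hide a factor $O(q^\eta\log q)$.

**Lemma 3 (Path Elimination).** *Consider a ready path of $m$ light nodes whose top has $s$ rows and whose bottom has level $d$. It can be eliminated in $O^*(M(m,s,d))$ time.*

*Proof.* We first compute the terms of $Q$ and update $x$. The recursion that does this needs (3) only for the nodes of $Q$. If $m=1$, it uses (5).

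Otherwise, split $Q$ into a lower half $Q_1$, which is ready, and an upper half $Q_2$. Recurse on $Q_1$. Let $F_j$ and $F'_j$ have as columns the vectors $u_v$ and $u'_v$ for $v\in Q_j$, restricted to $S$. Let $C'_1$ be the diagonal matrix of the $c'_v$ for $v\in Q_1$. The update

$$F'_2\leftarrow F'_2+F'_1C'_1\bigl({F'_1}^{\!\top}F_2\bigr)$$

establishes (3) on $Q_2$ relative to $D\cup Q_1$. Now recurse on $Q_2$.

At recursion depth $j$, with $2^j<m$, at most $2^j$ paths are split. Their halves have at most $b=\lceil m/2^{j+1}\rceil$ nodes, and $2^jb\le2m$. By Lemma 2 and $m\le d$,

$$2^jM(b,s,b)\le M(2m,s,2m)\le4M(m,s,d).$$

There are $O(\log q)$ depths, and the base cases take $O(ms)$ time in total.

We now have $E=F'\operatorname{diag}(c'_v){F'}^\top$ with $F'$ of size $s\times m$. In this form, (4) takes two products, each costing $O(q^\eta M(m,s,d))$. ∎

A light node has *class* $k$ if $2^k\le|S_v|<2^{k+1}$. There are $O(\log q)$ classes. A node has at most one child of its own class, and every node between two comparable nodes of class $k$ also has class $k$. Each class therefore splits into maximal paths with disjoint row sets, which we call *strands*.

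We eliminate the strands in order of increasing class, so each is ready when its turn comes. Building the forest, and listing the rows and descendants of strands, takes $O(nq)$ time per class. We account for this separately.

Lemma 3 is too slow for a strand with many more nodes than rows. For these strands we use the fact that an SROS representation is not unique.

**Lemma 4 (Strand Elimination).** *Consider a strand of $m$ nodes whose top has $s$ rows and whose bottom has level $d$. It can be eliminated in $O^*(M(\min(m,s),s,d))$ time, leaving at most $2s$ of its coefficients $c'_v$ nonzero, in positions determined by $P$.*

*Proof.* We use induction over the order of elimination. If $m\le2s$, apply Lemma 3. Now suppose $m>2s$. Then $d>s$, and the time available is $O^*(M(s,s,d))$, where $M(s,s,d)\ge s^\omega$.

*Choosing a cut.* Let the strand be $v_1,\dots,v_m$, and let $s_i=|S_{v_i}|$. Choose $j\in[m]$ to minimize $j+2s_j$, and put $p=s_j$. Comparison with index 1 gives $j+2p-1\le2s<m$. For $r\in[p]$, comparison with index $j+2r-1$ gives $s_{j+2r-1}\ge p-r+\tfrac12$. Sizes are integers, so

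$$s_{j+2r-2}\ge s_{j+2r-1}\ge p-r+1.\tag{6}$$

We first eliminate the ready path $Q=(v_j,\dots,v_m)$, with $S=S_{v_j}$.

*Computing $E$.* Form the dense matrix $V=A_D^{-1}[S,S]$ from (2). The nodes of $D$ that meet $S$ make up whole strands contained in $S$. By induction, such a strand with $s'$ rows contributes one product with dimensions at most $s',2s',s'$. Strands of one class have disjoint rows, so $\sum(s')^\omega\le p^\omega$ within each class. Thus $V$ costs $O^*(p^\omega)$.

Next form $H=\sum_{v\in Q}c_vu_vu_v^\top$ on $S\times S$. This is one product with dimensions at most $s,d,s$. With $X=I+VH$, we have $A_{D\cup Q}[S,S]=V^{-1}X$. Hence $X$ is invertible,

$$E=X^{-1}V-V,$$

and $x$ increases by $\tfrac12\log\det(X^\top X)$.

The matrix $X^\top X$ is positive definite. Recursive block elimination [15, 16] therefore gives its inverse and determinant without pivoting, in $O^*(p^\omega)$ time. Then $X^{-1}=(X^\top X)^{-1}X^\top$. With $E$ in dense form, (4) is one product with dimensions at most $s,s,d$.

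*Storing $E$.* The sets $S_{v_j}\supseteq S_{v_{j+1}}\supseteq\cdots$ are nested. Number the rows of $S$ as $1,\dots,p$ so that each of these sets is a final segment. For $r\in[p]$, let

$$g_r=(0,\dots,0,\tfrac12E_{rr},E_{r+1,r},\dots,E_{pr})^\top .$$

Since $E$ is symmetric,

$$E=\sum_{r=1}^p(e_rg_r^\top+g_re_r^\top)=\sum_{r=1}^p\Bigl[\tfrac12(e_r+g_r)(e_r+g_r)^\top-\tfrac12(e_r-g_r)(e_r-g_r)^\top\Bigr].$$

The vectors $e_r\pm g_r$ are supported on rows $r,\dots,p$. By (6), both $v_{j+2r-2}$ and $v_{j+2r-1}$ contain these rows. Store the $r$th pair of terms in those two nodes, and store zero in all other nodes of $Q$. No node after $v_{2s}$ is used.

Finally, if $j>1$, the path $(v_1,\dots,v_{j-1})$ is now ready and has at most $2s$ nodes. Eliminate it with Lemma 3. ∎

A row can belong to as many as $q$ heavy nodes of very different sizes, so we cannot afford to continue class by class. Instead we represent the remaining vectors implicitly.

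**Lemma 5 (Heavy Elimination).** *Once all light nodes have been eliminated, the heavy nodes can be eliminated in $O(nq^{1+2\eta})$ time.*

*Proof.* All nodes in this proof are heavy. Every ancestor of a heavy node is heavy. Each level has at most $n/\sigma$ heavy nodes, so their total number $h$ is at most $n/q^K$.

Let $R_v$ be the set of rows whose deepest heavy node is $v$. Split each $R_v$ into $\lceil|R_v|/q^K\rceil$ *batches* of at most $q^K$ rows. There are at most $n/q^K+h\le2n/q^K$ batches. A product with dimensions at most $q,q^K,q$, in any order, takes $O(q^{K+1+2\eta})$ time. One such product per batch therefore takes $O(nq^{1+2\eta})$ time in total.

*Inner products.* Let $z_v$ be the value of $u'_v$ at the start of this phase. For $v$ of level $i$, define $\Gamma_v=U'[S_v,1{:}i]^\top U[S_v,1{:}i]$. The set $S_v$ is the disjoint union of $R_v$ and the row sets of the heavy children of $v$. Hence

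$$\Gamma_v=U'[R_v,1{:}i]^\top U[R_v,1{:}i]+\sum_{y\text{ a heavy child of }v}\Gamma_y[1{:}i,1{:}i].$$

We obtain all the $\Gamma_v$ with one product per batch and $O(q^2)$ additions per batch and per node. For $v\preceq w$, put $G_{vw}=z_v^\top u_w$. Since $z_v$ is supported on $S_v$, this is the entry of $\Gamma_v$ indexed by the levels of $v$ and $w$.

*Elimination.* We leave the array $U'$ untouched and maintain coefficients $T_{vw}$ such that

$$u'_w=\sum_{v\preceq w}T_{vw}z_v.$$

Initially $T$ is the identity. Eliminate the nodes $y$ one at a time, in order of decreasing level. For each $w\succeq y$, compute

$$\gamma_w={u'_y}^{\!\top}u_w=\sum_{v\preceq y}T_{vy}G_{vw}.$$

Apply (5) with $\delta=1+c_y\gamma_y$. Update (4) adds $c'_y\gamma_wu'_y$ to $u'_w$ for each $w\succ y$. In terms of coefficients, this is

$$T_{vw}\leftarrow T_{vw}+c'_y\gamma_wT_{vy}\qquad(v\preceq y\prec w).$$

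The work is constant for each triple $v\preceq y\preceq w$. There are at most $hq^2\le n$ such triples.

*Expansion.* Let $v$ have level $i$, and let $v_1,\dots,v_i=v$ be the path from its root. These are the only heavy nodes that meet $R_v$. Define the lower triangular $i\times i$ matrix $T^{(v)}$ by $T^{(v)}_{ab}=T_{v_av_b}$ for $a\ge b$. The final vectors are obtained by

$$U'[R_v,1{:}i]\leftarrow U'[R_v,1{:}i]\,T^{(v)}.$$

This takes one more product per batch. ∎

**Algorithm 1.** Inverse and log determinant of $I+L(P,C,U)$.

1. Set $x,C',U'\leftarrow0,0,U$, and find the strands.
2. For $k=0,\dots,\log_2\sigma-1$, eliminate each strand of class $k$. ▷ Lemma 4
3. Compute the matrices $\Gamma_v$ of the heavy nodes. ▷ $O(nq^{1+\varepsilon})$ time
4. Eliminate the heavy nodes, updating $T$, $C'$ and $x$. ▷ $O(n)$ time
5. Expand $T$ into $U'$. ▷ $O(nq^{1+\varepsilon})$ time
6. Return $C',U',x$.

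*Proof of Theorem 1.* At the end of Algorithm 1, $D$ contains every node, so (2) gives correctness. No step branches on $C$ or $U$.

It remains to sum the costs in Lemma 4. Take a strand of class $k$ with parameters $m,s,d$. Round $\min(m,s)$ and $d$ down to powers of two, and call the results $\ell$ and $d^*$. Since $s<2^{k+1}$ and $m\le d$, we have $\ell\le\min(2^k,d^*)$. Also,

$$M(\min(m,s),s,d)\le8M(\ell,2^k,d^*).$$

The last $\ell$ nodes of the strand form an $(\ell,2^k,d^*)$-trunk, and different strands of class $k$ give disjoint trunks. So the strands sharing a triple $(\ell,k,d^*)$ cost $O^*(W(P))$ together. There are $O(\log^3q)$ triples. Adding the index operations and Lemma 5, the total time is

$$O\bigl(q^\eta\log^4q\cdot W(P)+nq\log q+nq^{1+2\eta}\bigr)=O(q^\varepsilon W(P)).\qquad∎$$

## 5 Matching lower bound

We now show that Theorem 1 is within a factor $q^\varepsilon$ of optimal on every hierarchy. This holds even for algorithms designed for one particular $P$, and even for positive definite inputs.

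**Theorem 2 (Trunk Weight Is Necessary).** *Fix any hierarchy $P$, and let every entry of $C$ be 1. An algorithm that returns $\log\det A$ for every $U$ takes $\Omega(W(P))$ time in the worst case. So does an algorithm that returns, for every $U$, some pair $C',U'$ with $A^{-1}=I+L(P,C',U')$. The constant is absolute.*

We extract matrix products from the cubic term of a Taylor series. The technique goes back to Strassen [17] and Baur and Strassen [18].

**Lemma 6 (Cubic Terms).** *Suppose a function $f$ on $\mathbb R^N$ is computed on every input in at most $\tau$ steps. Then every nonempty open set contains a nonempty open set on which the algorithm follows one fixed sequence of steps. At each point of this subset, $f$ is analytic, and its cubic Taylor term is a sum of at most $\tau$ products of three linear forms.*

*Proof.* Follow the algorithm on the open set. At a sign test, either the tested function vanishes identically, or we shrink to an open subset on which it has a fixed nonzero sign. After at most $\tau$ steps we have the required subset, and all computed values are analytic on it.

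Fix a point of this subset, and write $g_i$ for the homogeneous Taylor term of degree $i$ of a computed value $g$. For a product $g=ab$,

$$g_2=a_0b_2+b_0a_2+a_1b_1,\qquad g_3=a_0b_3+b_0a_3+a_1b_2+b_1a_2.$$

For a quotient $g=a/b$, where $b_0\neq0$,

$$b_0g_2=a_2-g_0b_2-g_1b_1,\qquad b_0g_3=a_3-g_0b_3-g_1b_2-b_1g_2.$$

For a square root or logarithm $g=\phi(a)$, with derivatives taken at $a_0$,

$$g_2=\phi'a_2+\tfrac12\phi''a_1^2,\qquad g_3=\phi'a_3+\phi''a_1a_2+\tfrac16\phi'''a_1^3.$$

Associate to these steps the quadratic forms $a_1b_1$, $g_1b_1$ and $a_1^2$, respectively. This gives at most $\tau$ forms $Q_j$, each a product of two linear forms. By induction over the steps, every $g_2$ is a linear combination of the $Q_j$. By a second induction, every $g_3$ equals $\sum_jQ_j\lambda_j$ for some linear forms $\lambda_j$. ∎

*Proof of Theorem 2.* Let the algorithm take at most $\tau$ steps. For the first problem, put $f(U)=\log\det A$. For the second, put

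$$f(U)=\operatorname{tr}A^{-1}=n+\sum_{j,i}C'_{ji}(U'_{ji})^2.$$

Both functions are analytic on $\mathbb R^{n\times q}$, because $A$ is always positive definite.

*Reading the input.* Take an open set on which the algorithm follows one sequence of steps. If that sequence does not read $U_{ji}$, then $\partial f/\partial U_{ji}$ vanishes on the open set, and hence everywhere. Setting all other entries of $U$ to zero shows that it does not. So $\tau\ge nq$, and in both problems $f$ can be computed in at most $5\tau$ steps.

Now take $t\geq1$ disjoint $(\ell,s,d)$-trunks with $\ell\le\min(s,d)$. We must show that $tM(\ell,s,d)=O(\tau)$. If $\ell=1$, this quantity is at most $tsd\le nq$. Otherwise, put

$$a=\lfloor\ell/2\rfloor,\qquad b=s-a,\qquad c=d-a.$$

Then $\ell\le3a$, $s\le2b$ and $d\le2c$, so $M(\ell,s,d)\le12M(a,b,c)$.

*Embedding the products.* Call the last $a$ nodes of each trunk *lower* nodes. Their levels exceed $c$. Call their ancestors at levels $1,\dots,c$ *upper* nodes. Different trunks may share upper nodes.

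Choose $s$ rows in the bottom of trunk $k$. On these rows, fill the columns of $U$ at the levels of its lower nodes, and the columns $1,\dots,c$, with

$$\begin{pmatrix}I_a\\X_k\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}Z_k\\Y_k\end{pmatrix},$$

respectively. Here $X_k$, $Y_k$ and $Z_k$ are matrices of variables, of sizes $b\times a$, $b\times c$ and $a\times c$. Set all other entries of $U$ to zero. Thus $U=U^0+\Lambda(X,Y,Z)$ for a fixed array $U^0$ and a linear map $\Lambda$.

We claim that the cubic term of $f(U^0+\Lambda(X,Y,Z))$ is a nonzero multiple of

$$\Phi=\sum_{k=1}^t\operatorname{tr}(Z_k^\top X_k^\top Y_k),$$

which is the form $t\odot\langle a,b,c\rangle$.

Let $F$ have as columns the vectors $u_v$ of the lower nodes, followed by those of the upper nodes. Then $A=I+FF^\top$. Replacing $A$ by $I+F^\top F$ changes $f$ by at most an additive constant. We have $I+F^\top F=J+\Xi$, where

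$$J=\begin{pmatrix}2I&0\\0&I\end{pmatrix},\qquad\Xi=\begin{pmatrix}\Delta_1&B\\B^\top&\Delta_2\end{pmatrix}.$$

The entries of $\Delta_1$ and $\Delta_2$ are homogeneous quadratics. The nonzero entries of $B$ are those of the matrices $Z_k+X_k^\top Y_k$, each occurring once. So the cubic term of $\|B\|_F^2$ is $2\Phi$.

Near the origin,

$$\log\det(J+\Xi)=\log\det J-\sum_{r\ge1}\tfrac1r\operatorname{tr}\bigl[(-J^{-1}\Xi)^r\bigr],\qquad \operatorname{tr}(J+\Xi)^{-1}=\sum_{r\ge0}\operatorname{tr}\bigl[(-J^{-1}\Xi)^rJ^{-1}\bigr].$$

The terms with $r\le1$ have degree at most 2. The terms with $r\ge4$ contain only monomials of degree at least 4. For $r=3$, the cubic term uses only the linear part of $\Xi$, which is block off-diagonal. A product of three such matrices is block off-diagonal and has trace zero.

For $r=2$, the two series give $-\tfrac12\|B\|_F^2$ and $\tfrac34\|B\|_F^2$, plus quartic terms from $\Delta_1$ and $\Delta_2$. The cubic terms are therefore $-\Phi$ and $\tfrac32\Phi$. This proves the claim.

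*Passing to a limit.* By Lemma 6, there are points $U^*$ arbitrarily close to $U^0$ at which the cubic term of $f$ is a sum of at most $5\tau$ products of three linear forms. The same then holds for the cubic term of $f(U^*+\Lambda(X,Y,Z))$.

Keep only the monomials with one variable from each of $X$, $Y$ and $Z$. Each product contributes at most six rank one terms, so the resulting trilinear form has rank at most $30\tau$. The third derivatives of $f$ are continuous. As $U^*\to U^0$, these forms therefore converge to a nonzero multiple of $\Phi$.

Bini's theorem gives $\widetilde{\operatorname{rk}}(\Phi)\le30\tau$. By Lemma 2,

$$tM(\ell,s,d)\le12\,tM(a,b,c)\le360\tau.$$

Together with $\tau\ge nq$, this gives $\tau\ge W(P)/361$. ∎

## 6 Gaussian processes and hierarchical matrices

Let $x^{\le i}$ be the first $i$ bits of the encoding of a point $x$. For weights $w_i\ge0$ and real features $\phi_i$, consider the kernel

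$$k(x,x')=\sum_{i=1}^qw_i\,\phi_i(x)\phi_i(x')\,[\![x^{\le i}=x'^{\le i}]\!].$$

The case $\phi_i\equiv1$ is the binary tree kernel. There the columns of $U$ coincide, and [1] already inverts in $O(nq)$ time. General features allow the posterior mean to vary within a leaf, but the algorithm of [1] then takes $O(nq^2)$ time. Theorem 1 removes almost all of this penalty on typical data.

**Corollary 1 (Likelihood and Gradient).** *Suppose we are given $n$ encoded points, their feature values, observations $y$, and a noise variance $\lambda>0$. The GP log likelihood and its gradient with respect to $w$, $\lambda$ and all $nq$ feature values can be computed in $O(q^\varepsilon W(P))$ time. Under the hypothesis of Proposition 2, the expected time is $O(nq^{1+\varepsilon})$.*

*Proof.* Build the prefix hierarchy in $O(nq)$ time by inserting the strings into a trie. With $U_{ji}=\phi_i(x_j)$ and $C_{ji}=w_i/\lambda$, the covariance of $y$ is $\lambda A$, and the input is regular. Theorem 1 gives $\log\det A$ and $A^{-1}$. From its SROS form, $y^\top A^{-1}y$ takes $O(nq)$ further time. For fixed $P$ the computation has no branches, so reverse-mode differentiation [18] gives the gradient at a constant multiple of its cost. ∎

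Now let $n=k2^\kappa$ with $\kappa\ge1$. Halve $[n]$ recursively into *clusters* until they have size $k$. A symmetric *HODLR matrix of rank $k$* is given by its diagonal blocks on the smallest clusters and by the blocks linking the two halves of each larger cluster. Each linking block is given as $YZ^\top$, where $Y$ and $Z$ have $k$ columns.

**Corollary 2 (HODLR Inversion).** *For a positive definite HODLR matrix $A$ of rank $k$, we can compute $\log\det A$ and an exact representation of $A^{-1}$ in $O(nk^{\omega-1+\varepsilon}\log^{1+\varepsilon}n)$ time. The representation can be applied to a vector in $O(nk\log n)$ time.*

*Proof.* Each cluster contributes to $A-I$ a matrix $\sum_{r=1}^k(a_rb_r^\top+b_ra_r^\top)$, with all vectors supported on the cluster. For a linking block, take the columns of $Y$ and $Z$, padded with zeros. For a smallest cluster, let $a_r$ be its $r$th coordinate vector, and let $b_r$ be half the corresponding column of its block of $A-I$.

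Write each summand as $\tfrac12(a_r+b_r)(a_r+b_r)^\top-\tfrac12(a_r-b_r)(a_r-b_r)^\top$. Give each cluster a path of $2k$ nodes, with the $k$ positive terms in the deeper half. The resulting hierarchy has $q=2k(\kappa+1)$ and is $2k$-balanced.

To check regularity, consider a diagonal block of $A_i$ on a cluster whose path contains level $i+1$. Before any of the cluster's terms are added, this block is the identity or a direct sum of two principal submatrices of $A$. It is positive definite and remains so as the positive terms are added. From then on, it equals a principal submatrix of $A$ plus a positive semidefinite matrix, which accounts for the negative terms not yet added. So every $A_i$ is positive definite. Theorem 1 and Proposition 1 now give the time bound, and an SROS matrix is applied in $O(nq)$ time. ∎

## 7 Related Work

The SROS format and the elimination step (5) come from Cohen, Daulton and Osborne [1]. Parshakova, Hastie and Boyd [2] study the closely related multilevel low rank format. They show that positive definite inverses retain the format. With $q$ levels of rank one, their algorithm also takes $O(nq^2)$ time.

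HODLR matrices are factored in $O(n\log^2n)$ time by Ambikasaran and Darve [3], and by Ambikasaran and coauthors for GP regression and symmetric factorization [4, 5]. Martinsson and O'Neil [6] survey these methods. Linear-time solvers exist when the bases at different levels are nested [22]. We assume no relation between the vectors at different levels.

Gu and Song [7] and Solomonik [8] factor sparse matrices of treewidth $\tau$ with about $\tau^{\omega-1}$ operations per row. Our matrix $A$ is a Schur complement of a sparse matrix of treewidth at most $q$, obtained by adding one variable per node. We therefore regard the worst-case exponent $\omega-1$ as known for determinants and solves, and Table 1 credits it to these methods. Our contributions are the inverse in SROS form at this cost, the smaller cost on favorable trees, and matching bounds for each tree. By Theorem 2 and Proposition 1, no bound in terms of $n$ and $q$ alone can give the balanced case, unless $\omega=2$.

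Several of our tools have classical origins. Strands are a variant of the heavy path decomposition [20]. Accumulating dense blocks up a tree is the idea of the multifrontal method [21]. The almost linear cost of very tall products is due to Lotti and Romani [10]. That dense determinants are as hard as matrix multiplication is due to Baur and Strassen [18], and Bürgisser, Karpinski and Lickteig [19] prove bounds of this kind for computation trees.

## 8 Discussion

The trunk weight determines the cost of both the inverse and the determinant, up to a factor $q^\varepsilon$. With $\omega\le9/4$ [11], this cost is $O(nq^{5/4+\varepsilon})$ on every hierarchy. It is almost linear in the input size on balanced and random hierarchies. It is almost linear on all hierarchies if and only if $\omega=2$.

Two questions remain. We do not know whether the factor $q^\varepsilon$ can be removed on balanced trees. We have also not analyzed Algorithm 1 in floating point arithmetic, where forming inner product matrices can lose accuracy.

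## A Matrix multiplication lemmas

*Proof of Lemma 1.* Let $g=2^N$ be the least power of two with $g\ge q^{\eta/4}$. Pad $a,b,c$ to the next powers $g^i,g^j,g^k$. The exponents are at most $\lceil4B/\eta\rceil$, so only finitely many triples $(i,j,k)$ occur.

For each triple, let $T=\langle2^i,2^j,2^k\rangle$ and $\mu=\widetilde{\operatorname{rk}}(T)$. Fix an integer $N_0$ and a decomposition of $T^{\otimes N_0}$ into $r<(2\mu)^{N_0}$ rank one terms. Apply it recursively to depth $p=\lceil N/N_0\rceil$.

The number $r$ is at least the number of entries in each of the three matrices of $T^{\otimes N_0}$. So each depth of the recursion takes $O(r^p)$ operations. The total is

$$O(pr^p)=O((2\mu)^N)=O\bigl(g\,M(g^i,g^j,g^k)\bigr)=O\bigl(g^4M(a,b,c)\bigr),$$

and $g^4\le16q^\eta$. The algorithm uses finitely many fixed decompositions and does not need to evaluate $M$. ∎

*Proof of Lemma 2.* Let $T=\langle a,b,c\rangle$ and $g=\lceil\operatorname{rk}(t\odot T)/t\rceil$. Since $\operatorname{rk}(t\odot T)\le tg$, the form $t\odot T^{\otimes(N+1)}=(t\odot T)\otimes T^{\otimes N}$ is obtained from $tg\odot T^{\otimes N}$ by linear substitutions. Its rank is therefore at most $g\operatorname{rk}(t\odot T^{\otimes N})$.

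By induction, $\operatorname{rk}(t\odot T^{\otimes N})\le tg^N$, so $\widetilde{\operatorname{rk}}(T)\le g$. As $\operatorname{rk}(t\odot T)\ge t$, this gives

$$t\,\widetilde{\operatorname{rk}}(T)\le2\operatorname{rk}(t\odot T).$$

Apply this inequality with $t^N$ and $T^{\otimes N}$ in place of $t$ and $T$. Taking $N$th roots and letting $N\to\infty$ proves the first bound.

For the second, the $t$ diagonal blocks of a product of a $ta\times b$ matrix and a $b\times tc$ matrix are $t$ independent products of shape $\langle a,b,c\rangle$. ∎

## B Trunk weight of random hierarchies

*Proof of Proposition 2.* Since $M(\ell,s,d)\le\ell sd$ and no node has level above $q$, it suffices to show that the maximum of $\ell s\,t_P(\ell,s,d)$ over $\ell\le\min(s,d)$ has expectation $O(n)$.

Choose $\ell_0\ge2$ such that $e\ell\beta^{(\ell-1)/2}\le\beta^{\ell/4}$ for all $\ell\ge\ell_0$. For $\ell<\ell_0$, disjointness gives $\ell s\,t_P(\ell,s,d)\le\ell_0n$.

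For $\ell\ge\ell_0$, call a node with $m$ rows *$\ell$-slow* if some descendant $\ell-1$ levels below has at least $\max(\ell,m/\ell)$ rows. This requires $\ell\le m$. Call the node *slow* if it is $\ell$-slow for some $\ell\ge\ell_0$.

Consider a trunk with $\ell_0\le\ell\le s$ whose top has $m$ rows. If the top is not slow, then $\ell s<m$. If it is slow, we still have $\ell s\le m^2$. Summing over disjoint trunks gives

$$\max\ \ell s\,t_P(\ell,s,d)\le\ell_0n+\sum_{v\text{ slow}}|S_v|^2.\tag{7}$$

Condition on the first $i$ bits of all the strings, and take a node of level $i$ with $m$ rows. Let $\ell_0\le\ell\le m$ and $r=\max(\ell,\lceil m/\ell\rceil)$. The node can be $\ell$-slow only if $\ell-1$ more bits exist and some $r$ of its strings agree on them. For a given set of $r$ strings, this has probability at most $\beta^{(\ell-1)(r-1)}\le\beta^{(\ell-1)r/2}$. There are $\binom mr\le(e\ell)^r$ such sets. So the node is $\ell$-slow with probability at most

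$$\bigl(e\ell\beta^{(\ell-1)/2}\bigr)^r\le\beta^{\ell r/4}\le\beta^{m/4}.$$

Summing over $\ell\le m$, its conditional expected contribution to (7) is at most $m^3\beta^{m/4}=O(1)$. The contribution is zero unless $m\ge2$ and $i<q$.

Under the same conditioning, a node with $m\ge2$ and $i<q$ has two children with probability at least $1-\beta$. Fewer than $n$ nodes have two children. Hence the expected number of nodes with $m\ge2$ and $i<q$ is at most $n/(1-\beta)$, and (7) has expectation $O(n)$. ∎
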